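\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bw}{\bar{\mathbf{w}}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\G}{\bm{\Gamma}}
\newcommand{\Sig}{\bm{\Sigma}}
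\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\arsinh}{arsinh}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{Global Approximation Guarantees for Randomized Blended Coarse Gradient Descent on Quadratic Losses and a Two-Layer Binary Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blended coarse gradient descent (BCGD) trains a quantized network by pulling the float weights toward their quantization while following a gradient computed at the quantized weights. We bound the quality of its output against that of the best binary model. We study a randomized version, with stochastic binarization, Gaussian gradient noise and a prescribed blending schedule, run for polynomially many steps. When the expected coarse gradient is the gradient of a quadratic, we show that at most steps the float weights encode a dual feasible point of a semidefinite relaxation. Three guarantees follow. On every quadratic form with positive diagonal in $n$ binary weights, constant blending recovers in expectation an $\Omega(1/\log n)$ fraction of the best possible improvement over random weights, which is the order achieved by semidefinite programming. With increasing blending and almost deterministic binarization, the method is a $0.65$-approximation for Max-Cut on every graph. Finally, consider a two-layer network with binary weights, binary activations of calibrated height, a known second layer and correlated Gaussian inputs. If the covariance has incoherent eigenvectors and a power-law spectrum of exponent below $2$, then for all but an exponentially small fraction of float teachers, BCGD started from zero ends with expected loss within a constant factor of the global minimum.
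\end{abstract}

\section{Introduction}

The cost of storing and evaluating a deep neural network drops sharply when its weights and activations are reduced to a few bits. At one bit, simply rounding a trained model loses too much accuracy, so the network is trained with the quantization in place. The standard scheme is BinaryConnect (BC) \cite{bc}. It keeps a vector of float weights and updates it with gradients taken at the binarized weights. Quantized activations are handled by a straight-through estimator \cite{bengio}, which inserts a proxy derivative into the chain rule. Yin et al.\ \cite{bcgd} called the resulting direction a coarse gradient, and proposed blended coarse gradient descent (BCGD):
\begin{equation}\label{eq:orig}
\uu^{t+1}=(1-\rho)\uu^t+\rho\,\w^t-\eta\,\g^t .
\end{equation}
Here $\uu^t$ holds the float weights, $\w^t$ is their quantization, and $\g^t$ is a coarse gradient at $\w^t$. The choice $\rho=0$ is BC. Blending improved their binary networks markedly, and a similar interpolation has recently been used for language models \cite{winq}.

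\medskip

The underlying problem is combinatorial. Least squares with binary weights already contains Max-Cut, so one can only hope for approximate solutions. The algorithms with guarantees look quite different from (\ref{eq:orig}). They round a semidefinite program (SDP) \cite{gw,cw}, partition recursively by eigenvectors \cite{trevisan,soto}, factorize the Hessian \cite{quip}, or run a walk from discrepancy theory \cite{larsen,discquant}.

\medskip

The theory of straight-through training has produced statements of other kinds. It was shown in \cite{bcgd} that (\ref{eq:orig}) with true gradients decreases the loss when $\rho/\eta$ exceeds the Lipschitz constant of the gradient. Coarse gradients are descent directions for a two-layer model with float weights and isotropic Gaussian inputs \cite{bcgd,ste}. In that model, BC revisits the best quantized weights under conditions on the teacher \cite{long}, and it recovers a teacher that is itself binary \cite{jeong}. For convex losses, BC is known to reach an additive error floor set by the grid spacing \cite{li,eamaz}, and it comes to rest only under a restrictive sign condition \cite{proxquant}. To our knowledge, no worst-case approximation ratio has been published for a method of this family. We therefore ask: \emph{how does the model found by blending compare with the best quantized model?}

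We answer this for binary weights and a randomized form of (\ref{eq:orig}), in which every gradient is still evaluated at binary weights. There are three main results.

\begin{enumerate}
\item For every quadratic form with positive diagonal, constant blending and a logarithmic binarization profile give, up to an absolute constant, the guarantee that Charikar and Wirth \cite{cw} obtained by SDP rounding (Theorem \ref{thm:qp}). Under the Unique Games Conjecture, its dependence on the optimal value cannot be improved by more than a constant factor \cite{ko}. The reason for the guarantee is that the float weights become a dual certificate for the SDP (Theorem \ref{thm:cert}).

\item With a linearly increasing blending parameter and almost deterministic binarization, the last iterate is in expectation a $0.65$-approximation for Max-Cut (Theorem \ref{thm:cut}). This is below the SDP ratio $0.878$ \cite{gw} and above the ratio $0.614$ proved for spectral partitioning \cite{trevisan,soto}. With blending switched off, the small-step limit of the same iteration cuts half of the edges of any connected non-bipartite graph.

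\item For the two-layer network of \cite{bcgd}, with binary weights, binary activations of calibrated height, a known second layer and correlated Gaussian inputs, we bound the ratio of the expected final loss to the global minimum (Theorem \ref{thm:net}). For incoherent covariances with power-law exponent $p<2$, and almost all float teachers, the ratio is bounded independently of the dimension $n$, although the condition number is $n^p$.
\end{enumerate}

Several ideas in the proofs have earlier sources. Our Lyapunov function is of Hopfield's type \cite{hopfield}, and we use the dual averaging view of BC \cite{proxquant,dockhorn}. Straight-through gradients are known to be unbiased for multilinear losses \cite{shekhovtsov}. Second-order critical points were compared with SDP values by Mei et al.\ \cite{mei}, for relaxations in which each variable is a unit vector of dimension larger than two; here each variable is a scalar. The principle that a slowly descending trajectory stays localized comes from work on saddle points \cite{jin}. Increasing a concave penalty is the idea of graduated non-convexity \cite{blake} and AdaRound \cite{adaround}. Bounding rounding error by eigenvalues on the unrounded coordinates is familiar from \cite{larsen}.

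\medskip

Section \ref{sec:alg} describes the algorithm and the certificate. Section \ref{sec:weight} treats weight quantization, and section \ref{sec:full} treats full quantization. All proofs are in the appendix.

\bigskip

\noindent{\bf Notations.} Vectors and matrices are set in bold, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\|\x\|_{\Sig}^2=\x^\top\Sig\x$, and $\odot$ is the entrywise product. $\HH_{SS}$ is the principal submatrix indexed by $S$, and $\preceq$ is the semidefinite order. The set of binary weights is $\Q=\{\pm1\}^n$, with $n\ge2$. Logarithms are natural.

\section{Blending with Stochastic Binarization}\label{sec:alg}

Throughout, the expected coarse gradient is the gradient of a quadratic
$$
f(\w)=\tfrac12\w^\top\HH\w+\mathbf{c}^\top\w ,
$$
where $\HH$ is symmetric. In section \ref{sec:weight}, $f$ is the loss. In section \ref{sec:full}, the loss is not quadratic and $f$ is an auxiliary function. Additive constants in $f$ play no role.

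\subsection{The Algorithm}

A \emph{profile} is an odd increasing function $\phi_i:\R\to(-1,1)$. Given $\uu$, we draw the weights $w_i\in\{\pm1\}$ independently with means $\bar w_i=\phi_i(u_i)$, as in the stochastic version of BC \cite{bc}. Deterministic binarization is the limit in which $\phi_i$ becomes the sign function. Each weight has its own blending parameter $\rho_i=\eta\,\Gamma_{ii}$, where $\G$ is a diagonal matrix of \emph{blending ratios}.

\begin{algorithm}
\caption{Randomized BCGD}\label{alg}
\textbf{Input}: profiles $\phi_i$, diagonal matrices $\G_0$ and $\G_T$, learning rate $\eta$, number of steps $T$.\\
\textbf{Do}: set $\uu^0=\0$, and for $t=0,1,\dots,T$:
\begin{algorithmic}
\STATE Draw $\w^t\in\Q$ with independent entries of means $\bar w_i^t=\phi_i(u_i^t)$. Stop if $t=T$.
\STATE Evaluate a coarse gradient $\g^t$ at $\w^t$, then draw a fresh $\bxi^t\sim\mathcal N(\0,\I)$.
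\STATE $\G_t=\G_0+\frac tT(\G_T-\G_0)$
\STATE $\uu^{t+1}=(\I-\eta\G_t)\uu^t+\eta\G_t\w^t-\eta(\g^t+\bxi^t)$
\end{algorithmic}
\end{algorithm}

One number $K$ bounds all the data of the problem.

\begin{asm}\label{asm}
For some $K\ge n$:
\begin{enumerate}
\item[(a)] $\|\HH\|\le K$ and $\|\mathbf c\|\le K$;
\item[(b)] each $\phi_i$ is $C^2$, with $0<\phi_i'\le K$ and $|\phi_i''|\le K\phi_i'$;
\item[(c)] $K^{-1}\I\preceq\G_0\preceq\G_T\preceq K\I$;
\item[(d)] conditionally on $\w^t$ and everything drawn before it, $\g^t$ has mean $\nabla f(\w^t)$, and $\|\g^t\|^4$ has mean at most $K^4$.
\end{enumerate}
\end{asm}

The assumption remains true when $K$ is enlarged. By \emph{the run with parameter $K$} we mean Algorithm \ref{alg} with
\begin{equation}\label{eq:steps}
\eta=K^{-c_0},\qquad T=\lceil\eta^{-15/8}\rceil ,
\end{equation}
where $c_0$ is a sufficiently large absolute constant. Its length is polynomial in $K$. A \emph{random time} is an index $t$ drawn uniformly from $\{1,\dots,T\}$, independently of the run.

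\subsection{Descent Property and a Semidefinite Certificate}

Since $\nabla f$ is affine, the conditional mean of $\uu^{t+1}-\uu^t$ is $-\eta\bb^t$, where
$$
\bb^t:=\nabla f(\bw^t)+\G_t(\uu^t-\bw^t).
$$
Put $\PP_t:=\diag(\phi_i'(u_i^t))$, and define
\begin{equation}\label{eq:F}
F_t(\uu):=f(\bw)+\sum_{i=1}^n(\G_t)_{ii}R_i(u_i),\qquad
R_i(u):=\frac{1-\phi_i(u)^2}{2}+\int_0^u a\,\phi_i'(a)\,\mathrm da .
\end{equation}
This is a Lyapunov function even when the blending ratios are far below $\|\HH\|$.

\begin{prop}\label{prop:descent}
Under Assumption \ref{asm}, if $\eta\le1/K$, then
$$
\E F_t(\uu^{t+1})\le\E F_t(\uu^t)-\eta\,\E\|\PP_t^{1/2}\bb^t\|^2+K^{O(1)}\eta^2 .
$$
\end{prop}

The role of blending can be read from (\ref{eq:F}) and the identity
\begin{equation}\label{eq:mean}
\E[f(\w)\mid\uu]=f(\bw)+\frac12\sum_{i=1}^nH_{ii}(1-\bar w_i^2).
\end{equation}
BC decreases $f(\bw)$ and does not see the cost of binarization. With $\Gamma_{ii}=H_{ii}$, blending restores exactly that cost. The function $F_t$ is in general not convex. The next theorem shows that the iterates nevertheless satisfy a matrix inequality, which can be tested against any competing weight vector.

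\begin{thm}\label{thm:cert}
Under Assumption \ref{asm}, consider the run with parameter $K$ at a random time $t$. With probability at least $1-1/K$,
\begin{equation}\label{eq:cert}
\|\PP_t^{1/2}\bb^t\|\le\frac1K
\qquad\text{and}\qquad
\HH-\G_t+2\G_t\PP_t^{-1}\succeq0 .
\end{equation}
\end{thm}

The standard relaxation of $\min_{\w\in\Q}\w^\top\HH\w$ minimizes $\tr(\HH\mathbf X)$ over $\mathbf X\succeq0$ with unit diagonal. Its dual maximizes the trace of a diagonal matrix lying below $\HH$. Thus (\ref{eq:cert}) says that $\G_t-2\G_t\PP_t^{-1}$, an explicit function of the float weights, is dual feasible.

\section{Weight Quantization}\label{sec:weight}

\subsection{Constant Blending on Arbitrary Quadratic Forms}

Let $f(\w)=\frac12\w^\top\HH\w$ with all $H_{ii}>0$. We do not assume convexity. This form covers least squares $\frac12\|\mathbf X\w-\y\|^2$ with nonzero columns and $\y\ne\0$: train one extra sign $w_0$ on $\frac12\|\mathbf X\w-w_0\y\|^2$ and output $w_0\w$.

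Uniformly random weights have mean loss $\frac12\tr\HH$. The \emph{advantage} of $\w\in\Q$ is its improvement over this value:
$$
\adv(\w):=\tfrac12\tr\HH-f(\w),\qquad
\adv^*:=\max_{\w\in\Q}\adv(\w),\qquad
W:=\sum_{i<j}|H_{ij}| .
$$
Then $|\adv(\w)|\le W$, and we assume $W>0$. For $\eps\in(0,1)$, set
$$
\delta=\frac{\eps^2}{25},\qquad \Lambda=\arsinh\frac2\delta,\qquad d_i=\sum_{j\ne i}|H_{ij}|+\frac{2W}n .
$$
We use constant blending, and a profile that responds to the logarithm of the float weight:
\begin{equation}\label{eq:log}
\G_t=\diag(H_{11},\dots,H_{nn}),\qquad
\phi_i(u)=\phi\Big(\frac{H_{ii}u}{d_i}\Big),\qquad
\phi(a)=\tanh\Big(\frac{\arsinh(a/\delta)}{\Lambda}\Big).
\end{equation}

\begin{thm}\label{thm:qp}
Let $M\ge n$ be such that $W$ and all $H_{ii}$ lie in $[1/M,M]$. Use (\ref{eq:log}) and $\g^t=\HH\w^t$. For a suitable $K=(M/\eps)^{O(1)}$, the run with parameter $K$ satisfies, at a random time $t$,
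$$
\E\adv(\w^t)\ \ge\ \frac{\adv^*}{25\log(11/\eps)}-\eps W .
$$
\end{thm}

The profile is chosen so that $1/\phi'(a)$ is comparable to $\Lambda\,a\,\phi(a)$ over a wide range of $a$. Summed over the weights, the first quantity bounds $\adv^*$ through (\ref{eq:cert}), while $a\,\phi(a)$ measures the advantage already gained.

\begin{cor}\label{cor:qp}
In Theorem \ref{thm:qp}, suppose that $\adv^*\ge\nu W$ with $\nu\in(0,1]$, and take $\eps=\nu^2/1000$. Then
$$
\E\adv(\w^t)\ \ge\ \frac{\adv^*}{100\log(105/\nu)} .
$$
The choice $\nu=1/n$ is always valid.
\end{cor}

\begin{rem}
Up to the constants, these are the guarantees of \cite{cw}. They are modest in absolute terms, but this reflects the worst case of the problem. Khot and O'Donnell \cite{ko} proved the following under the Unique Games Conjecture. For an absolute constant $C$ and every small fixed $\nu$, it is NP-hard to find advantage $C\nu W/\log(1/\nu)$ on instances with $\adv^*\ge\nu W$, even when these come from Max-Cut.
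\end{rem}

\subsection{Increasing Blending on Convex Quadratics}

We now take a profile close to the sign function and let the blending ratios grow. Fix $\eps\in(0,\frac12]$ and a positive diagonal matrix $\D$ with $D_{ii}\ge H_{ii}$, and set
\begin{equation}\label{eq:ramp}
\G_t=\Big(2\eps+\frac tT\Big)\D,\qquad \phi_i(u)=\tanh(u/\delta),\qquad\delta=\eps^2/2 .
\end{equation}
The certificate then limits how many weights can remain undecided. Define the nonincreasing function
$$
V(\gamma):=\max\big\{\tr\D_{SS}:\ S\subseteq\{1,\dots,n\},\ \HH_{SS}\succeq\gamma\D_{SS}\big\},
$$
where the empty set is allowed.

\begin{lem}\label{lem:ramp}
Let $\HH\succeq0$. Suppose that Assumption \ref{asm} holds for (\ref{eq:ramp}), and that $K\ge(2+\tr\D)/(\eps\tr\D)$. Then the last iterate of the run with parameter $K$ satisfies
$$
\E f(\w^T)\le\min_{\x\in[-1,1]^n}f(\x)+\frac12\int_0^1V(\gamma)\,\mathrm d\gamma+14\,\eps\tr\D .
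$$
\end{lem}

An optimal binary vector can be used to bound $V$, although the algorithm does not know it. Given a graph with edge set $E$, consider the least squares loss
\begin{equation}\label{eq:cut}
f(\w)=\frac12\sum_{\{i,j\}\in E}(w_i+w_j)^2 .
\end{equation}
On $\Q$ this is twice the number of uncut edges.

\begin{thm}\label{thm:cut}
Take any simple graph on $n$ vertices with no isolated vertex. Use (\ref{eq:ramp}) on the loss (\ref{eq:cut}), with $\D$ the degree matrix, $\eps=10^{-5}$ and $\g^t=\nabla f(\w^t)$. For a suitable $K=n^{O(1)}$, the expected number of edges cut by $\w^T$ is at least $0.65$ times the maximum cut.
\end{thm}

Without blending, the same iteration does no better than independent rounding of the float minimizer.

\begin{prop}\label{prop:bc}
Let $\HH\succ0$, and suppose that the minimizer $\x^*$ of $f$ over $\R^n$ lies in $[-1,1]^n$. Run Algorithm \ref{alg} with $\G_t=0$, a fixed profile $\tanh(u/\delta)$, gradients as in Assumption \ref{asm}(d), and $T=\lceil\eta^{-15/8}\rceil$. At a random time $t$,
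$$
\lim_{\eta\to0}\E f(\w^t)=f(\x^*)+\frac12\sum_{i=1}^nH_{ii}\big(1-(x_i^*)^2\big).
$$
\end{prop}

For a connected non-bipartite graph, (\ref{eq:cut}) has $\HH\succ0$ and $\x^*=\0$, so this limit corresponds to cutting half of the edges.

\begin{rem}
The blending ratios must also be smaller than the sufficient descent condition of \cite[Proposition 1]{bcgd} asks. On a $d$-regular graph that condition reads $\rho/\eta>\|\HH\|=2d$. Since $|\partial_if|\le2d$ on $\Q$, the deterministic iteration (\ref{eq:orig}) with $\w^t=\mathrm{sign}(\uu^t)$ then never changes a sign.
\end{rem}

\section{Analysis of Blending for Full Quantization}\label{sec:full}

We turn to the two-layer model of \cite[Section 5]{bcgd}, with binary weights and correlated inputs. Let $\sigma(x)=1_{\{x>0\}}$, and let the rows of $\Z\in\R^{m\times n}$ be independent $\mathcal N(\0,\Sig)$ vectors. The second layer $\vv\in\R^m$ is known, with $\|\vv\|=1$. The height of the binary activation is calibrated to the standard deviation of its input, in the spirit of the scaling factors of \cite{xnor}. The network is thus
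$$
y(\w;\Z)=\alpha(\w)\,\vv^\top\sigma(\Z\w),\qquad\alpha(\w)=\|\w\|_{\Sig},
$$
and we assume that $\alpha(\w)$ is available exactly. The labels are $y(\w^*;\Z)$ for an unknown nonzero float teacher $\w^*\in[-1,1]^n$.

Let $1=\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $\Sig$. Following the notion of incoherence in \cite{quip}, let $\mu\ge1$ be such that $\Sig$ has an orthonormal eigenbasis with all entries at most $\sqrt{\mu/n}$ in absolute value. For translation invariant inputs, $\Sig$ is circulant and the real Fourier basis gives $\mu=2$.

\subsection{Population Loss and Coarse Gradient}

We compare with all binary first layers and all real second layers:
$$
\mathcal L(\vv',\w):=\frac12\,\E_\Z\Big[\big(\vv'^\top\sigma(\Z\w)-y(\w^*;\Z)\big)^2\Big],\qquad
\mathcal L^*:=\min_{\vv'\in\R^m,\ \w\in\Q}\mathcal L(\vv',\w).
$$
This benchmark includes every choice of weight scale and activation height. The loss of our network is $\mathcal L(\w):=\mathcal L(\alpha(\w)\vv,\w)$.

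\begin{lem}\label{lem:loss}
Let $\w\in\Q$, $\alpha^*=\|\w^*\|_{\Sig}$ and $d=\|\w-\w^*\|_{\Sig}$. Then
$$
\mathcal L(\w)\le\frac{2+(\1^\top\vv)^2}{8}\,d^2+\frac{\alpha^*d}{4},
\qquad
\min_{\vv'}\mathcal L(\vv',\w)\ge\frac{\alpha^*}{4\pi}\,\min_{s\in\R}\|s\w-\w^*\|_{\Sig}.
$$
\end{lem}

Each step draws one fresh sample $\Z$ and uses the coarse gradient
\begin{equation}\label{eq:coarse}
\g(\w;\Z)=\Z^\top\big(\tilde\sigma'(\Z\w)\odot\vv\big)\big(y(\w;\Z)-y(\w^*;\Z)\big).
\end{equation}
We allow two proxies $\tilde\sigma'$. One is the identity proxy $\tilde\sigma'\equiv1$. The other, allowed when $\1^\top\vv=0$, is the ReLU proxy $\tilde\sigma'=\sigma$ of \cite{bcgd}.

\begin{lem}\label{lem:affine}
For $\w\in\Q$ we have $\E_\Z[\g(\w;\Z)]=\kappa\,\Sig(\w-\w^*)$. Here $\kappa=1/\sqrt{2\pi}$ for the identity proxy, and $\kappa=1/(2\sqrt{2\pi})$ for the ReLU proxy with $\1^\top\vv=0$.
\end{lem}

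\subsection{Comparison with the Global Minimum}

The approximation ratio depends on the spectrum through
$$
\bar\lambda:=\Big(\prod_{l=1}^n\lambda_l\Big)^{1/n},\qquad
\chi:=\frac1{n^2\bar\lambda}\sum_{l=1}^nl\,\lambda_l .
$$

\begin{thm}\label{thm:net}
In the setting of this section, use the coarse gradient (\ref{eq:coarse}) and the schedule (\ref{eq:ramp}), with $\D=\kappa\I$ and $\eps=1/(14n^2)$. For a suitable $K=(mn)^{O(1)}$, independent of $\Sig$ and $\w^*$, every teacher satisfies
\begin{equation}\label{eq:dist}
\E\|\w^T-\w^*\|_{\Sig}^2\le\frac{4\mu}{n}\sum_{l=1}^nl\,\lambda_l .
\end{equation}
Moreover, for all teachers outside a subset of $[-1,1]^n$ of relative volume at most $35\cdot2^{-n}\bar\lambda^{-1/2}$,
$$
\E\,\mathcal L(\w^T)\le C_0\big(1+(\1^\top\vv)^2\big)\,\mu\,\chi\,\mathcal L^*,
$$
where $C_0$ is an absolute constant.
\end{thm}

\begin{cor}\label{cor:power}
If in addition $\lambda_l=l^{-p}$ with $0\le p<2$, then for all but a fraction $35\,n\,2^{-n}$ of the teachers,
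$$
\E\,\mathcal L(\w^T)\le\frac{2C_0\,\mu\,\big(1+(\1^\top\vv)^2\big)}{2-p}\,\mathcal L^* .
$$
\end{cor}

\begin{rem}
For fixed $\mu$ and $1<p<2$, the bound (\ref{eq:dist}) is $O(n^{1-p})$. Without blending, Proposition \ref{prop:bc} gives the squared distance $\sum_i\Sigma_{ii}(1-(w_i^*)^2)$. Its average over teachers is $\frac23\tr\Sig\ge\frac23$, which is larger by a polynomial factor. Spectral rounding bounds related to (\ref{eq:dist}) are known for algorithms that factorize the matrix and are given the point to be rounded \cite{larsen,quip}. Here the teacher is seen only through labels, and the student is evaluated only with binary weights and activations.
\end{rem}

\section{Concluding Remarks}

We showed that blending makes straight-through training account for the cost of binarization, and that on quadratic potentials the float weights of the randomized method form a semidefinite certificate. This gave approximation guarantees for arbitrary quadratic forms with positive diagonal, for Max-Cut, and for a fully binarized two-layer network with correlated Gaussian inputs.

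The proofs need stochastic binarization and added noise, so they do not cover the deterministic iteration (\ref{eq:orig}). The polynomial bounds on the number of steps have large degree. Proposition \ref{prop:bc} concerns a small constant learning rate, and we claim no lower bound for BC under other schedules. Deep networks, whose coarse gradients need not come from any potential, remain open.

\section*{Appendix}

\subsection*{A. Additional Preliminaries}

From now on, $C$ denotes a quantity bounded by an absolute power of $K$, and $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$. Let $\mathcal F_t$ be generated by everything drawn before $\w^t$, so that $\uu^t$ is $\mathcal F_t$-measurable. The update can be written as
\begin{equation}\label{eq:update}
\uu^{t+1}=\uu^t-\eta(\bb^t+\bzeta^t+\bxi^t),\qquad
\bzeta^t:=\g^t-\nabla f(\bw^t)-\G_t(\w^t-\bw^t).
\end{equation}
Since $\nabla f$ is affine, $\E[\bzeta^t\mid\mathcal F_t]=\0$.

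\begin{lem}\label{lem:moments}
Under Assumption \ref{asm}, if $\eta\le1/K$, then $\uu^t$, $\bb^t$, $\bzeta^t$ and $\bxi^t$ have $L^4$ norms at most $C$.
\end{lem}

\begin{proof}
The diagonal entries of $\I-\eta\G_t$ lie in $[0,1-\eta/K]$. Hence
$\|\uu^{t+1}\|_{L^4}\le(1-\eta/K)\|\uu^t\|_{L^4}+C\eta$,
which bounds $\uu^t$ by induction. The other bounds follow from the definitions.
\end{proof}

A saturated float weight can travel far while its mean hardly changes. We therefore measure motion in a coordinate adapted to the profile.

\begin{lem}\label{lem:profile}
Let $\phi$ satisfy Assumption \ref{asm}(b), and put $Y(u)=\int_0^u\sqrt{\phi'}$. For $u,d\in\R$, let $x=\sqrt{\phi'(u)}\,d$ and $y=Y(u+d)-Y(u)$. Then
\begin{enumerate}
\item $|y-x|\le K^{3/2}d^2$;
\item $|\phi(u+d)-\phi(u)|\le\sqrt K\,|y|$;
\item $|\phi(u+d)-\phi(u)-\phi'(u)d|\le K|y|^{1/2}(|x|+|y|)$.
\end{enumerate}
\end{lem}

\begin{proof}
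We have $0<Y'\le\sqrt K$ and $|Y''|\le\frac K2Y'$. The first claim is Taylor's formula, and the second follows from $\phi'\le\sqrt K\,Y'$. For $a$ between $u$ and $u+d$,
$$
|Y'(a)-Y'(u)|\le\min\{\sqrt K,\ K|y|/2\}\le K|y|^{1/2}.
$$
The third claim follows by integrating $\phi'(a)-\phi'(u)=(Y'(a)-Y'(u))(Y'(a)+Y'(u))$ over this interval.
\end{proof}

\begin{lem}\label{lem:mirror}
Let $\phi_i(u)=\tanh(u/\delta)$ with $1/\delta\le K$, and suppose that $\E\|\uu^{t+1}-\uu^t\|^2\le C\eta^2$ for all $t$. For $\x\in[-1,1]^n$ and $1\le N\le T$,
$$
\frac1N\sum_{t=0}^{N-1}\E\langle\bb^t,\bw^t-\x\rangle\le\frac{n\delta}{\eta N}+C\eta .
$$
\end{lem}

\begin{proof}
Let $\Psi(\uu)=\sum_i\big(\delta\log\cosh(u_i/\delta)-x_iu_i\big)$. Then $\Psi(\0)=0$, $\Psi\ge-n\delta$, $\nabla\Psi=\bw-\x$ and $\|\nabla^2\Psi\|\le K$. By (\ref{eq:update}),
$$
\E\Psi(\uu^{t+1})\le\E\Psi(\uu^t)-\eta\,\E\langle\bb^t,\bw^t-\x\rangle+C\eta^2 .
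$$
Now sum over $t$.
\end{proof}

\subsection*{B. Proofs}

\begin{proof}[{\bf Proof of Proposition \ref{prop:descent}}]
We have $R_i'(u)=\phi_i'(u)(u-\phi_i(u))$. Regarding $\PP$ and $\bb$ as functions of $\uu$, this gives
$$
\nabla F_t=\PP\bb,\qquad
\nabla^2F_t=\PP(\HH-\G_t)\PP+\G_t\PP+\diag(\phi_i''b_i).
$$
Thus $\|\nabla^2F_t(\uu)\|\le C(1+\|\uu\|)$. Expand $F_t(\uu^{t+1})$ around $\uu^t$. By (\ref{eq:update}), the linear term has mean $-\eta\E\|\PP_t^{1/2}\bb^t\|^2$. The remainder is at most
$$
C(1+\|\uu^t\|+\|\uu^{t+1}\|)\,\|\uu^{t+1}-\uu^t\|^2,
$$
and its mean is at most $C\eta^2$ by Lemma \ref{lem:moments}.
\end{proof}

\bigskip

\begin{proof}[{\bf Proof of Theorem \ref{thm:cert}}]
Write $\z^t=\PP_t^{1/2}\bb^t$. In this proof, $\lesssim$ hides factors bounded by an absolute power of $K\log(1/\eta)$. We show that the iterates move little over a typical window of time, and that this is incompatible with a direction in which the noise is amplified.

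\medskip
\noindent\emph{Step 1: the drift is small on average.}
Since $0\le R_i(u)\le\frac12+|u|$, Lemma \ref{lem:moments} gives $\E|F_t(\uu^t)|\le C$ and $\E[F_{t+1}(\uu^{t+1})-F_t(\uu^{t+1})]\le C/T$. Summing Proposition \ref{prop:descent} over $t$, we obtain
\begin{equation}\label{eq:avg}
\frac1T\sum_{t=0}^{T-1}\E\|\z^t\|^2\le\frac C{\eta T}+C\eta\le C\eta^{7/8}.
\end{equation}
Let $J=\lceil2K\eta^{-1}\log(1/\eta)\rceil$, so that $\eta J\lesssim1$ and $J/T\lesssim\eta^{7/8}$. For $1\le t\le T-J$, put
$$
\Delta_t=\eta+\E\|\z^t\|^2+\frac1J\sum_{k=0}^{J-1}\E\|\z^{t+k}\|^2 .
$$
By (\ref{eq:avg}), $\frac1T\sum_t\Delta_t\lesssim\eta^{7/8}$.

\medskip
\noindent\emph{Step 2: the dynamics in a window are almost linear.}
Fix such a $t$, and write $\PP=\PP_t$, $\G=\G_t$ and $\A=\HH-\G$. Let $Y$ act on each coordinate as in Lemma \ref{lem:profile}, with the profile of that coordinate. For $0\le k\le J$, define
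$$
\x_k=\PP^{1/2}(\uu^{t+k}-\uu^t),\qquad
\y_k=Y(\uu^{t+k})-Y(\uu^t),\qquad
\ee_k=(\G_{t+k}-\G)(\uu^{t+k}-\bw^{t+k}).
$$
Then $\|\ee_k\|_{L^2}\le CJ/T\lesssim\eta^{7/8}$. By Lemma \ref{lem:profile}.1 and Lemma \ref{lem:moments},
$$
\y_{k+1}-\y_k=-\eta\z^{t+k}-\eta\PP_{t+k}^{1/2}(\bzeta^{t+k}+\bxi^{t+k})
$$
up to an error of $L^2$ norm at most $C\eta^2$. The noise terms are martingale differences, so
$$
\|\y_k\|_{L^2}\le\eta J\sqrt{\Delta_t}+C\eta\sqrt J+C\eta^2J\lesssim\sqrt{\Delta_t}.
$$
By Lemma \ref{lem:profile}.2, also $\|\bw^{t+k}-\bw^t\|_{L^2}\lesssim\sqrt{\Delta_t}$.

Next, $\bb^{t+k}=\bb^t+\A(\bw^{t+k}-\bw^t)+\G(\uu^{t+k}-\uu^t)+\ee_k$. Since $\G$ and $\PP$ commute,
\begin{equation}\label{eq:x}
\x_{k+1}=(\I-\eta\G)\x_k-\eta\z^t-\eta\PP^{1/2}\big(\A(\bw^{t+k}-\bw^t)+\ee_k+\bzeta^{t+k}+\bxi^{t+k}\big).
\end{equation}
Unroll this recursion, using $\|\I-\eta\G\|\le1$ and summing the noise as a martingale again. This gives $\|\x_k\|_{L^2}\lesssim\sqrt{\Delta_t}$.

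Put $\rr_k=\bw^{t+k}-\bw^t-\PP^{1/2}\x_k$. Lemma \ref{lem:profile}.3 gives $\|\rr_k\|\le K(\|\x_k\|+\|\y_k\|)^{3/2}$, and hence
$$
\|\rr_k\|_{L^{4/3}}\lesssim\Delta_t^{3/4}.
$$
With the symmetric matrix $\B=\PP^{1/2}\A\PP^{1/2}+\G$, the recursion (\ref{eq:x}) becomes
\begin{equation}\label{eq:lin}
\x_{k+1}=(\I-\eta\B)\x_k-\eta\z^t-\eta\PP^{1/2}\big(\A\rr_k+\ee_k+\bzeta^{t+k}+\bxi^{t+k}\big).
\end{equation}

\medskip
\noindent\emph{Step 3: an unstable direction is unlikely.}
Let $\mathcal B_t\in\mathcal F_t$ be the event that $\B$ has an eigenvalue below $-1/K$. Off this event we have $\B+\G\succeq0$. Multiplying by $\PP^{-1/2}$ on both sides then gives the second assertion of (\ref{eq:cert}).

On $\mathcal B_t$, let $-\beta$ be the smallest eigenvalue of $\B$, and let $\ba$ be a corresponding unit eigenvector, chosen $\mathcal F_t$-measurably. Since $\|\A\|\le2K$ and $\G\succeq0$,
$$
\frac1K<\beta\le2K\|\PP^{1/2}\ba\|^2\le2K^2 .
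$$
In particular $\eta\beta\le1$. Put $q=(1+\eta\beta)^{-1}$. The choice of $J$ gives $q^J\le\eta$. By (\ref{eq:lin}), on $\mathcal B_t$,
\begin{equation}\label{eq:tele}
q^J\ba^\top\x_J=-\eta\sum_{k=0}^{J-1}q^{k+1}\ba^\top\Big(\z^t+\PP^{1/2}\big(\A\rr_k+\ee_k+\bzeta^{t+k}+\bxi^{t+k}\big)\Big).
\end{equation}
Define
$$
\Xi=\eta\sum_{k=0}^{J-1}q^{k+1}\ba^\top\PP^{1/2}\bxi^{t+k}\quad\text{on }\mathcal B_t,
\qquad \Xi=0\quad\text{otherwise}.
$$
Given $\mathcal F_t$, this variable is a centered Gaussian. Its variance is at most $K\eta^2J$, so $\|\Xi\|_{L^4}\lesssim\sqrt\eta$. On $\mathcal B_t$ its variance equals
$$
\eta^2\|\PP^{1/2}\ba\|^2\,\frac{1-q^{2J}}{(1+\eta\beta)^2-1}
\ \ge\ \eta^2\cdot\frac{\beta}{2K}\cdot\frac1{6\eta\beta}=\frac\eta{12K}.
$$

Multiply (\ref{eq:tele}) by $\Xi$ and take expectations. The terms with $\z^t$ vanish, because their coefficients are $\mathcal F_t$-measurable. The products of $\bxi^{t+j}$ with $\bzeta^{t+k}$ also have mean zero. Indeed, if $j<k$, then $\bzeta^{t+k}$ is centered given $\mathcal F_{t+k}$. If $j\ge k$, then $\bxi^{t+j}$ is centered and independent of all earlier draws. The terms with $\bxi^{t+k}$ sum to $-\E\Xi^2$. H\"older's inequality, applied to what remains, yields
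$$
\frac\eta{12K}\,\Prob(\mathcal B_t)\le\E\,\Xi^2\lesssim\sqrt\eta\,\Big(\eta\sqrt{\Delta_t}+\Delta_t^{3/4}+\eta^{7/8}\Big).
$$

\medskip
\noindent\emph{Step 4: averaging.}
By Step 1 and Jensen's inequality,
$$
\frac1T\sum_{t=1}^{T-J}\Prob(\mathcal B_t)\lesssim\eta^{-1/2}\,\eta^{21/32}=\eta^{5/32}.
$$
The last $J$ times have total weight $J/T\lesssim\eta^{7/8}$. At the other times, Markov's inequality and (\ref{eq:avg}) bound the averaged probability that $\|\z^t\|>1/K$ by $C\eta^{7/8}$. So (\ref{eq:cert}) fails with probability at most $(K\log(1/\eta))^{O(1)}\eta^{5/32}$. This is at most $1/K$ when $c_0$ in (\ref{eq:steps}) is large enough.
\end{proof}

\bigskip

\begin{proof}[{\bf Proof of Theorem \ref{thm:qp}}]
We have $\Lambda\ge2$ and
$$
\phi'(a)=\frac{1-\phi(a)^2}{\Lambda\sqrt{\delta^2+a^2}},\qquad
\frac{\phi''(a)}{\phi'(a)}=-\frac{2\phi(a)}{\Lambda\sqrt{\delta^2+a^2}}-\frac a{\delta^2+a^2}.
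$$
Thus $|\phi''|\le(2/\delta)\phi'$. For $a>0$, the function $\phi'(a)$ decreases and $a^2\phi'(a)$ increases. We also use two numerical bounds:
\begin{equation}\label{eq:num}
1-\phi(a)^2\ge\tfrac25\quad(|a|\le2),\qquad
|\phi(a)|\ge\tfrac25\quad(|a|\ge\sqrt\delta).
\end{equation}
The first holds because $\phi(2)=\tanh1$. For the second, the inequality $\sinh2s\ge2\sinh^2s$ for $s\ge0$ gives $\arsinh(\delta^{-1/2})\ge\Lambda/2$, and $\tanh\frac12>\frac25$.

Note that $2W/n\le d_i\le2W$ and $\sum_id_i=4W$. We can therefore choose $K=(M/\eps)^{O(1)}$ such that Assumption \ref{asm} holds, $K\ge2/\sqrt\delta$, and $K^{-2}<\delta^2H_{ii}d_i\phi'(2)$ for all $i$.

Consider a time at which (\ref{eq:cert}) holds, and drop the index $t$. Set
$$
a_i=\frac{H_{ii}u_i}{d_i},\qquad h_i=-\sum_{j\ne i}H_{ij}\bar w_j .
$$
Then $|h_i|\le d_i$, $b_i=d_ia_i-h_i$ and $P_{ii}=H_{ii}\phi'(a_i)/d_i$. The first assertion of (\ref{eq:cert}) gives
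$$
\phi'(a_i)\,(a_i-h_i/d_i)^2<\delta^2\phi'(2).
$$
If $|a_i|>2$, the left side would be at least $\phi'(a_i)a_i^2/4\ge\phi'(2)$. Hence $|a_i|\le2$, and consequently $|a_i-h_i/d_i|\le\delta$.

Test the second assertion of (\ref{eq:cert}) on an optimal vector in $\Q$. Since $\adv(\w)=-\frac12\w^\top(\HH-\G)\w$ on $\Q$, we obtain from (\ref{eq:num}) that
\begin{equation}\label{eq:upper}
\adv^*\le\sum_i\frac{d_i}{\phi'(a_i)}\le\frac{5\Lambda}2\sum_id_i(\delta+|a_i|).
\end{equation}
On the other hand, (\ref{eq:num}) gives $\bar w_ia_i\ge\frac25(|a_i|-\sqrt\delta)$. The weights are conditionally independent, so
\begin{align*}
\E[\adv(\w)\mid\uu]=\frac12\sum_i\bar w_ih_i
&\ge\frac12\sum_id_i(\bar w_ia_i-\delta)\\
&\ge\frac15\sum_id_i(\delta+|a_i|)-4\sqrt\delta\,W
\ \ge\ \frac{2\adv^*}{25\Lambda}-4\sqrt\delta\,W,
\end{align*}
where the last step is (\ref{eq:upper}).

Since $|\adv|\le W$, the event that (\ref{eq:cert}) fails costs at most $2W/K\le\sqrt\delta\,W$. It remains to note that $5\sqrt\delta=\eps$ and $\Lambda\le\log(1+100/\eps^2)\le2\log(11/\eps)$.
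\end{proof}

\bigskip

\begin{proof}[{\bf Proof of Corollary \ref{cor:qp}}]
The function $\nu\log(11000/\nu^2)$ increases on $(0,1]$, so it is below $10$ there. Hence $\eps\log(11/\eps)\le\nu/50$, and the term $\eps W$ in Theorem \ref{thm:qp} is at most half of the main term. Also $\log(11/\eps)\le2\log(105/\nu)$, which gives the stated bound.

The inequality $\adv^*\ge W/n$ is from \cite{cw}, and we recall its proof. Choose a uniformly random maximum matching of $\{1,\dots,n\}$. On each matched pair, fix the product $w_iw_j$ so that $-H_{ij}w_iw_j=|H_{ij}|$. Choose all remaining signs independently and uniformly. Each pair is matched with probability at least $1/n$, and unmatched pairs contribute zero in expectation.
\end{proof}

\bigskip

\begin{proof}[{\bf Proof of Lemma \ref{lem:ramp}}]
For this profile, $0\le\int_0^ua\phi_i'(a)\,\mathrm da\le\delta\log2$. Therefore
\begin{equation}\label{eq:R}
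\tfrac12(1-\bar w_i^2)\le R_i(u_i)\le\tfrac12(1-\bar w_i^2)+\delta\le1 .
\end{equation}
Since $(\G_T)_{ii}\ge H_{ii}$, the identity (\ref{eq:mean}) gives $\E f(\w^T)\le\E F_T(\uu^T)$.

We first find an early time at which $F_t$ is small. Let $\x$ minimize $f$ on the cube. We have $u_i(\bar w_i-x_i)\ge-|u_i|(1-|\bar w_i|)\ge-\delta$, and so $(u_i-\bar w_i)(\bar w_i-x_i)\ge-3$. For $t\le\eps T$ we have $\G_t\preceq3\eps\D$. Convexity of $f$ then gives
$$
\langle\bb^t,\bw^t-\x\rangle\ge f(\bw^t)-f(\x)-9\eps\tr\D\ge F_t(\uu^t)-f(\x)-12\eps\tr\D .
$$
Apply Lemma \ref{lem:mirror} with $N=\lfloor\eps T\rfloor+1$. Since $\eps\ge1/K$, its right side is at most $C\eta^{7/8}\le1/K$. Hence some deterministic $t_0\le\eps T$ satisfies
$$
\E F_{t_0}(\uu^{t_0})\le f(\x)+12\eps\tr\D+1/K .
$$
Sum Proposition \ref{prop:descent} from $t_0$ onward, using $C\eta^2T\le1/K$ and $R_i\ge0$. This yields
\begin{equation}\label{eq:work}
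\E F_T(\uu^T)\le f(\x)+12\eps\tr\D+\frac2K+\frac1T\sum_{t=1}^T\E\sum_iD_{ii}R_i(u_i^t).
\end{equation}

Suppose that (\ref{eq:cert}) holds at time $t$, and let $S=\{i:1-(\bar w_i^t)^2\ge\eps\}$. For $i\in S$ we have $2/(\PP_t)_{ii}\le2\delta/\eps=\eps$. Restricting (\ref{eq:cert}) to $S$ gives
$$
\HH_{SS}\succeq(1-\eps)(2\eps+t/T)\,\D_{SS}\succeq(t/T)\,\D_{SS}.
$$
By (\ref{eq:R}), it follows that $\sum_iD_{ii}R_i(u_i^t)\le\frac12V(t/T)+\eps\tr\D$. When (\ref{eq:cert}) fails, this sum is still at most $\tr\D$. By Theorem \ref{thm:cert} and the monotonicity of $V$, the last term of (\ref{eq:work}) is at most
$$
\frac12\int_0^1V(\gamma)\,\mathrm d\gamma+\eps\tr\D+\frac{\tr\D}K .
$$
The hypothesis $(2+\tr\D)/K\le\eps\tr\D$ finishes the proof.
\end{proof}

\bigskip

\begin{proof}[{\bf Proof of Theorem \ref{thm:cut}}]
Here $\HH\succeq0$, $D_{ii}=H_{ii}$, $\tr\D=2|E|$ and $f(\0)=0$. The hypotheses of Lemma \ref{lem:ramp} hold with $K=n^{O(1)}$.

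Let $\w^\circ$ be a maximum cut, and let $\beta\le\frac12$ be the fraction of edges that it leaves uncut. Suppose that $\HH_{SS}\succeq\gamma\D_{SS}$. Test this inequality on the vector $\x$ that equals $\w^\circ$ on $S$ and vanishes elsewhere. In the sum $\x^\top\HH\x=\sum_{\{i,j\}\in E}(x_i+x_j)^2$, an uncut edge inside $S$ contributes $4$, an edge leaving $S$ contributes $1$, and all other edges contribute $0$. The number of edges leaving $S$ is at most the total degree of its complement. Thus
$$
\gamma\tr\D_{SS}\le4\beta|E|+2|E|-\tr\D_{SS},
\qquad\text{so}\qquad
V(\gamma)\le2|E|\min\Big\{1,\frac{1+2\beta}{1+\gamma}\Big\}.
$$
Put $s=\frac12+\beta$. Integration gives $\int_0^1V\le4|E|\big(\beta+s\log(1/s)\big)$. By Lemma \ref{lem:ramp}, the expected fraction of edges cut by $\w^T$ is at least
$$
1-\beta-s\log(1/s)-14\eps .
$$
For every $c$ we have $\max_{s>0}\big(s\log(1/s)+cs\big)=e^{c-1}$. For $c=0.348$, this is below $0.522=\frac32c$. Hence $s\log(1/s)\le0.348\,(\frac32-s)=0.348\,(1-\beta)$. Since $1-\beta\ge\frac12$, the approximation ratio is at least $0.652-28\eps>0.65$.
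\end{proof}

\bigskip

\begin{proof}[{\bf Proof of Proposition \ref{prop:bc}}]
Now $\uu^{t+1}-\uu^t=-\eta(\g^t+\bxi^t)$, so Lemma \ref{lem:mirror} applies with $\x=\x^*$, $N=T$ and a fixed $K$. Moreover $\langle\bb^t,\bw^t-\x^*\rangle=\|\bw^t-\x^*\|_{\HH}^2$. As $\eta\to0$ we have $\eta T\to\infty$, so $\bw^t\to\x^*$ in $L^2$ at a random time. The claim follows from (\ref{eq:mean}).
\end{proof}

\bigskip

\begin{proof}[{\bf Proof of Lemma \ref{lem:loss}}]
Let $\theta$ be the angle between $\Sig^{1/2}\w$ and $\Sig^{1/2}\w^*$, and let $\vv^*=\alpha^*\vv$. After whitening the inputs, the population loss formula of \cite[Lemma 1]{bcgd} reads
$$
8\,\mathcal L(\vv',\w)=(\vv'-\vv^*)^\top(\I+\1\1^\top)(\vv'-\vv^*)+\frac{4\theta}\pi\,\vv'^\top\vv^* .
$$
First take $\vv'=\alpha\vv$ with $\alpha=\alpha(\w)$. From $d^2=(\alpha-\alpha^*)^2+4\alpha\alpha^*\sin^2(\theta/2)$ we get $|\alpha-\alpha^*|\le d$ and $\frac{2\theta}\pi\sqrt{\alpha\alpha^*}\le d$. The first term above is therefore at most $(1+(\1^\top\vv)^2)d^2$. The second is at most $2d\sqrt{\alpha\alpha^*}\le d(2\alpha^*+d)$. This proves the upper bound.

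For general $\vv'$, put $s=\|\vv'-\vv^*\|$. Then
$$
8\,\mathcal L(\vv',\w)\ge s^2+\frac{4\theta}\pi\alpha^*(\alpha^*-s)
\ge\frac{4\theta(\pi-\theta)}{\pi^2}(\alpha^*)^2
\ge\frac2\pi(\alpha^*)^2\sin\theta .
$$
The lower bound follows, because $\alpha^*\sin\theta$ is the $\Sig$-distance from $\w^*$ to the line $\R\w$.
\end{proof}

\bigskip

\begin{proof}[{\bf Proof of Lemma \ref{lem:affine}}]
Put $\alpha=\alpha(\w)$, $\alpha^*=\alpha(\w^*)$, $\ba=\Sig\w/(\sqrt{2\pi}\,\alpha)$ and $\ba^*=\Sig\w^*/(\sqrt{2\pi}\,\alpha^*)$. For $\z\sim\mathcal N(\0,\Sig)$, the Gaussian identities of \cite[Lemma 6]{bcgd} give, after whitening,
$$
\E[\z\,\sigma(\z^\top\w)]=\ba,\qquad
\E[\z\,\sigma(\z^\top\w^*)]=\ba^*,\qquad
\E[\z\,\sigma(\z^\top\w)\sigma(\z^\top\w^*)]=\tfrac12(\ba+\ba^*).
$$
Expand (\ref{eq:coarse}) as a sum over pairs $(i,j)$ of rows, with coefficients $v_iv_j$. For the identity proxy, the terms with $i\ne j$ have mean zero, and the diagonal terms sum to $\alpha\ba-\alpha^*\ba^*$. For the ReLU proxy, the sum is
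$$
\alpha\ba-\frac{\alpha^*}2(\ba+\ba^*)+\big((\1^\top\vv)^2-1\big)\frac{\alpha-\alpha^*}2\,\ba ,
$$
which equals $\frac12(\alpha\ba-\alpha^*\ba^*)$ when $\1^\top\vv=0$. Finally, $\alpha\ba-\alpha^*\ba^*=\Sig(\w-\w^*)/\sqrt{2\pi}$.
\end{proof}

\bigskip

\begin{proof}[{\bf Proof of Theorem \ref{thm:net}}]
By Lemma \ref{lem:affine}, the expected coarse gradient is the gradient of $f(\w)=\frac\kappa2\|\w-\w^*\|_{\Sig}^2$, whose minimum on the cube is zero. Also $\|\g(\w;\Z)\|\le2\sqrt{mn}\,\|\Z\|$. So the hypotheses of Lemma \ref{lem:ramp} hold with $K=(mn)^{O(1)}$.

\medskip
\noindent\emph{The distance bound.}
Suppose that $|S|=k\ge1$ and $\Sig_{SS}\succeq\gamma\I$. Write $\Sig=\Sig'+\Sig''$, where $\Sig'$ consists of the top $\lfloor k/2\rfloor$ terms of the spectral decomposition in the incoherent basis. The kernel of $\Sig'_{SS}$ has dimension at least $k/2$, and the quadratic form $\Sig''_{SS}$ is at least $\gamma$ on its unit vectors. Since $\Sig''\succeq0$, incoherence gives
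$$
\frac{\gamma k}2\le\tr\Sig''_{SS}\le\frac{k\mu}n\sum_{l>k/2}\lambda_l,
\qquad\text{that is,}\qquad
\gamma\le\gamma_k:=\frac{2\mu}n\sum_{l>k/2}\lambda_l .
$$
The numbers $\gamma_1,\dots,\gamma_n$ are nonincreasing, so $V(\gamma)\le\kappa\,\#\{k:\gamma_k\ge\gamma\}$. Therefore
$$
\int_0^1V(\gamma)\,\mathrm d\gamma\le\kappa\sum_{k=1}^n\gamma_k\le\frac{2\kappa\mu}n\sum_{l=1}^n(2l-1)\lambda_l .
$$
Lemma \ref{lem:ramp} now yields $\E\|\w^T-\w^*\|_{\Sig}^2\le\frac{2\mu}n\sum_l(2l-1)\lambda_l+28\eps n$. Since $28\eps n=2/n\le\frac{2\mu}n\sum_l\lambda_l$, this proves (\ref{eq:dist}).

\medskip
\noindent\emph{A lower bound on $\mathcal L^*$.}
We use a volume argument, as in \cite{lsv,larsen}. Put $r=\sqrt{n\bar\lambda}/17$. Call a teacher exceptional if its $\Sig$-distance to some line $\R\w$, with $\w\in\Q$, is at most $r$.

On each such line, mark the points whose $\Sig$-norm is an integer multiple of $r$ and is at most $\sqrt n$. There are at most $2\sqrt n/r+1\le35\bar\lambda^{-1/2}$ marked points per line. The $\Sig$-orthogonal projection of a teacher onto a line has $\Sig$-norm at most $\sqrt n$. So every exceptional teacher is within $\Sig$-distance $2r$ of a marked point. A $\Sig$-ball of radius $2r$ has volume at most
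$$
\Big(\frac{2\pi e\,(2r)^2}{n\bar\lambda}\Big)^{n/2}=\Big(\frac{8\pi e}{289}\Big)^{n/2}\le2^{-n}.
$$
There are at most $2^n$ lines, and the cube has volume $2^n$. The exceptional set thus has relative volume at most $35\cdot2^{-n}\bar\lambda^{-1/2}$. For every other teacher, $\alpha^*\ge r$, and Lemma \ref{lem:loss} gives $\mathcal L^*\ge\alpha^*r/(4\pi)$.

\medskip
\noindent\emph{The ratio.}
With $d=\|\w^T-\w^*\|_{\Sig}$, the bound (\ref{eq:dist}) says that $\E d^2\le(34r)^2\mu\chi$. For a teacher that is not exceptional, Lemma \ref{lem:loss}, Jensen's inequality and $r\le\alpha^*$ give
$$
\E\,\mathcal L(\w^T)\le\alpha^*r\,\Big(\frac{34^2}8\big(2+(\1^\top\vv)^2\big)\mu\chi+\frac{34}4\sqrt{\mu\chi}\Big).
$$
The inequality of arithmetic and geometric means gives $\chi\ge(n!)^{1/n}/n\ge1/e$, so $\sqrt{\mu\chi}\le\sqrt e\,\mu\chi$. Together with $\alpha^*r\le4\pi\mathcal L^*$, this proves the theorem.
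\end{proof}

\bigskip

\begin{proof}[{\bf Proof of Corollary \ref{cor:power}}]
We have $\bar\lambda\ge n^{-p}$ and $\sum_{l=1}^nl^{1-p}\le2n^{2-p}/(2-p)$. Hence $\chi\le2/(2-p)$ and $\bar\lambda^{-1/2}\le n$. Apply Theorem \ref{thm:net}.
\end{proof}

\end{document}
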